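# A short proof of the efficiency estimate of the Level Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemaréchal, Nemirovskii and Nesterov proved that their Level Method, with parameter $\lambda\in(0,1)$, minimizes a convex function with subgradients bounded by $L$, over a compact convex set of diameter $D$, to within $\varepsilon$ once the number of steps exceeds $(LD/\varepsilon)^2/[\lambda(2-\lambda)(1-\lambda)^2]$. The standard proof divides the run into groups, bounds each group and sums a geometric series. We obtain the same bound from a single telescoping sum, by examining the step $k$ at which $k$ times the squared gap is largest. The argument extends to their proximal, dual and truncated variants, and to their methods for Lipschitz convex-concave games and bounded monotone variational inequalities on compact convex sets.

**Keywords:** nonsmooth convex optimization, bundle methods, level method, efficiency estimate.

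## 0. Introduction

**0.1.** Let a convex function $f$ be given on a compact convex set $Q\subset\mathbb R^n$ of diameter $D$, by an oracle returning values and subgradients of norm at most $L$. After $i$ calls, the optimal value lies between the minimum of the cutting-plane model and the best value observed. The difference $\Delta(i)$ of these two bounds is the *gap*. The Level Method of [LNN 1991] fixes $\lambda\in(0,1)$ and projects the current iterate onto the set where the model is within $\lambda\Delta(i)$ of its minimum. The main theorem of that paper (its estimate (0.5), made explicit in its §2.2.1) amounts to

$$N\,\Delta(N)^2\le c(\lambda)\,L^2D^2\quad\text{for all }N\ge1,\qquad c(\lambda)=\frac1{\lambda(2-\lambda)(1-\lambda)^2}.\tag{0.1}$$

We give a shorter proof of (0.1), with the same assumptions and the same constant.

**0.2.** The original proof builds, recursively and backwards from step $N$, a partition of the run into groups, within each of which the gap varies by a factor of at most $(1-\lambda)^{-1}$. Each group receives its own point, common to its level sets, and the distance to this point bounds the size of the group. The gaps of successive groups are then compared, and the sizes are summed as a geometric series.

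The simplest earlier proof that we know, in [Ne. 2004, §3.3.3], follows this plan. Groups also underlie the analysis of the later level methods of [Ki. 1995], [BN 2005] and [La. 2015]; the last paper notes explicitly that the classical analysis relies on them.

**0.3.** To prove (0.1), it is enough to bound $k\Delta(k)^2$ at an index $k\le N$ where this quantity is largest. At such an index, maximality itself shows that the gap has shrunk by a factor of at most $(1-\lambda)^{-1}$ since step $(1-\lambda)^2k$. One point therefore lies in the level sets of a *fixed fraction of the first $k$ steps*, and the other steps need not be examined. The partition, the family of comparison points and the series all disappear, and no induction replaces them.

The local ingredients are those of [LNN 1991]: a minimizer of the model serves as common point, the steps are long, and projection reduces distances. Choosing a point that maximizes a scale-invariant quantity is a familiar device in analysis; compare the doubling lemma of [PQS 2007]. Our contribution is to use this device in place of the decomposition into groups, which we have not seen done before.

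**0.4.** The complete proof of (0.1) is in §2.2.1, with the notation of §2.1. Nothing after it is needed for the main theorem.

The remaining sections recover the estimates of the seven other methods for which [LNN 1991] gives a bound of order $\varepsilon^{-2}$. For the proximal method we use the tie-breaking rule implicit in the original proof. We do not treat the two methods for functional constraints, whose bounds contain an additional logarithm. The Appendix sharpens one inequality of the proof, which lowers the best constant in (0.1) from $4$ to $16/9$.

**Main notations.** Throughout, $\lambda\in(0,1)$ and $\beta=1-\lambda$, so that

$$c(\lambda)=\frac1{\beta^2(1-\beta^2)}.$$

The norm $|\cdot|$ is Euclidean. The projection $x^+=\pi(x,C)$ of $x$ onto a nonempty closed convex set $C$ satisfies $(x^+-x)^T(u-x^+)\ge0$ for all $u\in C$. Expanding the square gives

$$|x^+-u|^2\le|x-u|^2-|x^+-x|^2,\qquad u\in C.\tag{0.2}$$

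## 1. Problems

The sets $Q\subset\mathbb R^n$ and $H\subset\mathbb R^{n'}$ are nonempty, compact and convex, and $Q$ has diameter $D$. The constants $L,L_x,L_y$ are positive.

**(Min)** *Minimize a convex Lipschitz function $f$ over $Q$.*

The oracle returns $f(x)$ and a subgradient $f'(x)$ with $|f'(x)|\le L$. Put $V=LD$. The accuracy of $x\in Q$ is $\varepsilon(x)=f(x)-\min_Qf$.

**(Sad)** *Find a saddle point of a convex-concave Lipschitz function $f$ on $Q\times H$.*

The oracle returns the value of $f$, a subgradient $f'_x$ and a supergradient $f'_y$, of norms at most $L_x$ and $L_y$. As in [LNN 1991, §3.0], the variable $y$ is scaled so that $H$ also has diameter $D$. Put $V=(L_x+L_y)D$. The accuracy is $\varepsilon(x,y)=\max_Hf(x,\cdot)-\min_Qf(\cdot,y)$.

**(Var)** *Given a monotone operator $F$ on $Q$ with $|F|\le L$, find $x\in Q$ such that $F(y)^T(y-x)\ge0$ for all $y\in Q$.*

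The oracle returns $F(x)$. Put $V=LD$. The accuracy is $\varepsilon(x)=\sup_{y\in Q}F(y)^T(x-y)$.

All three accuracy measures are nonnegative.

## 2. Methods for (Min)

### 2.1. Notation

The oracle's answers at $x_1,\dots,x_i\in Q$ determine the following objects.

*Model:* $f_i(x)=\max_{j\le i}\{f(x_j)+f'(x_j)^T(x-x_j)\}$.

*Best value and best point:* $f^*(i)=\min_{j\le i}f(x_j)=f(x_i^*)$, with $x_i^*\in\{x_1,\dots,x_i\}$.

*Shifted model:* $\psi_i=f_i-f^*(i)$.

*Gap:* $\Delta(i)=-\min_Q\psi_i$.

**Remark 2.1.1.** As $i$ grows, $f_i$ does not decrease and $f^*(i)$ does not increase. Also $f_i(x_i)\ge f(x_i)\ge f^*(i)$. Thus

$$\psi_i\text{ is convex and $L$-Lipschitz},\qquad\psi_i\le\psi_{i+1},\qquad\psi_i(x_i)\ge0.\tag{2.1}$$

In particular, $\Delta(i)$ is nonincreasing. Since $f_i\le f$ on $Q$, we also have

$$0\le\varepsilon(x_i^*)\le\Delta(i).\tag{2.2}$$

### 2.2. Methods

#### 2.2.1. Level Method (LM)

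**A. Description.** Start from any $x_1\in Q$. At step $i$, query the oracle at $x_i$ and put

$$x_{i+1}=\pi(x_i,Q_i),\qquad Q_i=\{x\in Q\mid\psi_i(x)\le-\beta\Delta(i)\}.$$

Thus $Q_i$ is the level set of $f_i$ at the level $l(i)=f^*(i)-\beta\Delta(i)=\min_Qf_i+\lambda\Delta(i)$. It is nonempty because $\Delta(i)\ge0$.

**B. Efficiency estimate.**

**Theorem.** *For LM applied to* (Min) *with any $\lambda\in(0,1)$, and for every $N\ge1$,*

$$N\Delta(N)^2\le c(\lambda)V^2.$$

*Consequently, for $\varepsilon>0$, the inequality $N>c(\lambda)(V/\varepsilon)^2$ implies $\varepsilon(x_N^*)\le\Delta(N)\le\varepsilon$.*

**Proof.** Choose $k\in\{1,\dots,N\}$ maximizing $k\Delta(k)^2$, and let $u$ minimize $\psi_k$ over $Q$. Consider an integer $i$ with $\beta^2k\le i\le k$.

**B.1.** By maximality, $\beta^2k\Delta(i)^2\le i\Delta(i)^2\le k\Delta(k)^2$. Therefore

$$\psi_i(u)\le\psi_k(u)=-\Delta(k)\le-\beta\Delta(i),\tag{LM.1}$$

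that is, $u\in Q_i$.

**B.2.** By (2.1), $L|x_{i+1}-x_i|\ge\psi_i(x_i)-\psi_i(x_{i+1})\ge\beta\Delta(i)\ge\beta\Delta(k)$. Hence (0.2) gives

$$|x_i-u|^2-|x_{i+1}-u|^2\ge\beta^2\Delta(k)^2/L^2.\tag{LM.2}$$

**B.3.** There are $k-\lceil\beta^2k\rceil+1>(1-\beta^2)k$ such integers $i$. Summing (LM.2) over them, we get

$$L^2D^2\ \ge\ \beta^2(1-\beta^2)\,k\Delta(k)^2\ \ge\ \beta^2(1-\beta^2)\,N\Delta(N)^2.\qquad∎$$

**Remark 2.2.1.** The function $f$ does not appear in this proof. The bound on $N\Delta(N)^2$ holds for the iteration in A with any functions $\psi_i$ satisfying (2.1) and $\Delta(i)=-\min_Q\psi_i\ge0$. Moreover, the rule producing $x_{i+1}\in Q$ is used only in B.2.

#### 2.2.2. Proximal Level Method (PLM)

**A. Description.** Start from any $x_1\in Q$, with $\Delta'(0)=\infty$. Call step $i$ a *reset* if $\Delta(i)<\beta\Delta'(i-1)$.

- At a reset, put $\Delta'(i)=\Delta(i)$ and $l'(i)=l(i)$.
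- Otherwise, put $\Delta'(i)=\Delta'(i-1)$ and $l'(i)=\min\{l(i),l'(i-1)\}$.

The next iterate is

$$x_{i+1}=\pi(x_i^*,Q_i'),\qquad Q_i'=\{x\in Q\mid f_i(x)\le l'(i)\}.$$

Ties between best points are broken so that $x_i^*\in\{x_{i-1}^*,x_i\}$.

**B. Efficiency estimate.** *For every $N\ge1$, PLM satisfies $N\Delta(N)^2\le\beta^{-2}c(\lambda)V^2$.*

**Proof.**

**B.1.** By construction, $\Delta'$ is nonincreasing and $\beta\Delta'(i)\le\Delta(i)\le\Delta'(i)$. We have $l'(i)=l(j)$ for some $j\le i$ with $\Delta'(j)=\Delta'(i)$. Then $\Delta(i)\ge\beta\Delta(j)$, so $\min_Qf_i=f^*(i)-\Delta(i)\le l(j)$. Hence $Q_i'\ne\emptyset$, and the method is well defined.

**B.2.** Choose $k\le N$ maximizing $k\Delta'(k)^2$, and put $m=\lceil\beta^2k\rceil$. As before, $\beta\Delta'(m)\le\Delta'(k)$, so none of the steps $m+1,\dots,k$ is a reset. Thus $Q'_m\supseteq\dots\supseteq Q'_k$. Take $u\in Q'_k$ and, for $m\le i\le k$, put

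$$\tau_i=|x_i^*-u|^2-|x_i^*-x_{i+1}|^2.$$

By (0.2), $\tau_i\ge|x_{i+1}-u|^2$. For $m<i\le k$ we have

$$\tau_i\le\tau_{i-1}-|x_i-x_{i+1}|^2.$$

Indeed, if $x_i^*=x_i$, this is the inequality $\tau_{i-1}\ge|x_i-u|^2$. If $x_i^*=x_{i-1}^*$, it is (0.2) for the projection $x_i=\pi(x_i^*,Q'_{i-1})$ and the point $x_{i+1}\in Q'_{i-1}$. Summing, and using $\tau_k\ge0$, we get

$$|x_m^*-x_{m+1}|^2+\sum_{i=m+1}^k|x_i-x_{i+1}|^2\le D^2.$$

**B.3.** For $j\le i\le k$,

$$L|x_j-x_{i+1}|\ge f_i(x_j)-f_i(x_{i+1})\ge f^*(i)-l(i)=\beta\Delta(i)\ge\beta^2\Delta'(k).$$

This bounds each of the $k-m+1>(1-\beta^2)k$ terms above. Hence

$$V^2\ge\beta^4(1-\beta^2)\,k\Delta'(k)^2\ge\beta^4(1-\beta^2)\,N\Delta(N)^2.\qquad∎$$

#### 2.2.3. Dual Level Method (DLM)

**A. Description.** Fix $\mu\in(0,1)$ and start from any $x_1\in Q$. At step $i$, put $t_i=\mu\beta\Delta(i)$ and $e_i=\psi_i(x_i)+\beta\Delta(i)-t_i\ge0$. Let $p_i$ be the shortest $e_i$-subgradient of the model at $x_i$, that is, the shortest vector such that

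$$\psi_i(x)\ge\psi_i(x_i)-e_i+p_i^T(x-x_i)\quad\text{for all }x\in\mathbb R^n.\tag{DLM.1}$$

Put $x_{i+1}=\pi(x_i-t_i|p_i|^{-2}p_i,\,Q)$ if $\Delta(i)>0$, and $x_{i+1}=x_i$ otherwise.

**B. Efficiency estimate.** *For every $N\ge1$, DLM satisfies $N\Delta(N)^2\le\mu^{-2}c(\lambda)V^2$.*

**Proof.** Exact subgradients of $\psi_i$ at $x_i$ satisfy (DLM.1), so $|p_i|\le L$. Let $u\in Q_i$. Taking $x=u$ in (DLM.1) gives $p_i^T(x_i-u)\ge t_i$. If $\Delta(i)>0$, it follows that $p_i\ne0$ and

$$|x_{i+1}-u|^2\le\big|x_i-u-t_i|p_i|^{-2}p_i\big|^2\le|x_i-u|^2-t_i^2/L^2.$$

The resulting bound on $|x_{i+1}-u|^2$ is trivial if $\Delta(i)=0$. So (LM.2) holds with its right-hand side multiplied by $\mu^2$, and steps B.1 and B.3 of §2.2.1 finish the proof. ∎

This proof also uses only the properties listed in Remark 2.2.1.

#### 2.2.4. Truncated Level Method (TLM)

**A. Description.** Run LM with $\psi_i$ and $\Delta(i)$ replaced by

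$$\phi_i(x)=\max_{j\le i}F(x_j)^T(x-x_j),\qquad\delta(i)=-\min_Q\phi_i,\tag{2.3}$$

where $F=f'$.

**B. Efficiency estimate.** *For every $N\ge1$, TLM satisfies $\varepsilon(x_N^*)\le\delta(N)$ and $N\delta(N)^2\le c(\lambda)V^2$.*

**Proof.** On $Q$ we have $f\ge f_i\ge f^*(i)+\phi_i$, so $0\le\varepsilon(x_i^*)\le\delta(i)$. The functions $\phi_i$ satisfy (2.1), and Remark 2.2.1 applies. ∎

## 3. Methods for (Sad)

### 3.1. Notation

Write $z=(x,y)$ and $Z=Q\times H$. The answers at $z_1,\dots,z_i$ determine

$$\overline f_i(x)=\max_{j\le i}\{f(z_j)+f'_x(z_j)^T(x-x_j)\},\qquad\underline f_i(y)=\min_{j\le i}\{f(z_j)+f'_y(z_j)^T(y-y_j)\}.$$

*Model and gap:* $\psi_i(z)=\overline f_i(x)-\underline f_i(y)$ and $\Delta(i)=-\min_Z\psi_i$.

*Truncated model and gap:* $\phi_i$ and $\delta(i)$ are given by (2.3) on $Z$, with $F=(f'_x,-f'_y)$.

*Multipliers:* for affine functions $a_1,\dots,a_i$ on a nonempty compact convex set $C$, the minimax theorem provides weights $r_j\ge0$ of sum $1$ with $\min_C\sum_jr_ja_j=\min_C\max_ja_j$. We call them multipliers of $\max_ja_j$.

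### 3.2. Methods

**A. Description.** LM and DLM are run on $Z$ with the model $\psi_i$. They output $z_i^*=(\sum_js_jx_j,\sum_jr_jy_j)$, where $r$ and $s$ are multipliers of $\overline f_i$ on $Q$ and of $-\underline f_i$ on $H$, respectively. TLM is run on $Z$ with $\phi_i$. It outputs $z_i^*=\sum_jr_jz_j$, where $r$ now denotes multipliers of $\phi_i$.

**B. Efficiency estimate.** *For $\varepsilon>0$, LM and TLM give $\varepsilon(z_N^*)\le\varepsilon$ whenever $N>2c(\lambda)(V/\varepsilon)^2$. DLM does so whenever $N>2\mu^{-2}c(\lambda)(V/\varepsilon)^2$.*

These are the bounds of [LNN 1991, §3], with $2$ in place of $4$.

**Proof.**

**B.1.** Write $z_i^*=(x_i^*,y_i^*)$ and let $z=(x,y)\in Z$. For LM and DLM, convexity, concavity and the choice of multipliers give

$$f(x_i^*,y)\le\sum_js_jf(x_j,y)\le\max_H\underline f_i,\qquad f(x,y_i^*)\ge\sum_jr_jf(x,y_j)\ge\min_Q\overline f_i.$$

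Hence $0\le\varepsilon(z_i^*)\le\Delta(i)$. For TLM,

$$f(x_i^*,y)-f(x,y_i^*)\le\sum_jr_j\,[f(x_j,y)-f(x,y_j)]\le\sum_jr_jF(z_j)^T(z_j-z)\le\delta(i).$$

Hence $0\le\varepsilon(z_i^*)\le\delta(i)$.

**B.2.** We have $\overline f_i(x_i)\ge f(z_i)\ge\underline f_i(y_i)$, so $\psi_i(z_i)\ge0$. Both models therefore satisfy (2.1), with Lipschitz constant $L_x+L_y$. The diameter of $Z$ is $\sqrt2D$. Thus Remark 2.2.1 and §2.2.3 apply with $\sqrt2V$ in place of $V$. ∎

## 4. A method for (Var)

**A. Description.** Run TLM with the given operator $F$ in (2.3). Output $x_i^*=\sum_jr_jx_j$, where $r$ denotes multipliers of $\phi_i$ on $Q$.

**B. Efficiency estimate.** *For every $N\ge1$, one has $\varepsilon(x_N^*)\le\delta(N)$ and $N\delta(N)^2\le c(\lambda)V^2$.*

**Proof.** For $y\in Q$, monotonicity gives

$$F(y)^T(x_i^*-y)=\sum_jr_jF(y)^T(x_j-y)\le\sum_jr_jF(x_j)^T(x_j-y)\le\delta(i).$$

Hence $0\le\varepsilon(x_i^*)\le\delta(i)$. The functions $\phi_i$ satisfy (2.1), and Remark 2.2.1 applies. ∎

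## Appendix. A smaller constant

Inequality (LM.2) uses only that $u$ belongs to $Q_i$, although $\psi_i(u)$ may lie well below the level. Using this slack replaces $\beta^2$ by $\beta(2-\beta)=1-\lambda^2$, the factor familiar from the relaxed subgradient step of [Po. 1969].

**Proposition.** *For LM applied to* (Min)*, and more generally in the setting of Remark 2.2.1,*

$$N\Delta(N)^2\le\frac{L^2D^2}{\lambda(2-\lambda)(1-\lambda^2)}\qquad\text{for all }N\ge1.$$

At $\lambda=1/2$ the constant is $16/9$, whereas $\min_\lambda c(\lambda)=4$.

**Proof.** Take $k,u,i$ as in §2.2.1; we may assume $\Delta(k)>0$. Put

$$a=\psi_i(x_i)\ge0,\qquad b=\beta\Delta(i),\qquad d=\Delta(k),\qquad s=x_{i+1}-x_i.$$

Steps B.1 and B.2 there give $\beta d\le b\le d$, $\psi_i(u)\le-d$ and $L|s|\ge a+b$.

Let $\theta=(a+b)/(a+d)\in(0,1]$ and $v=x_i+\theta(u-x_i)\in Q$. By convexity, $\psi_i(v)\le(1-\theta)a-\theta d=-b$, so $v\in Q_i$. Hence $s^T(v-x_{i+1})\ge0$, that is, $\theta\,s^T(u-x_i)\ge|s|^2$. It follows that

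$$|x_i-u|^2-|x_{i+1}-u|^2=2s^T(u-x_i)-|s|^2\ge\Big(\frac2\theta-1\Big)|s|^2\ge\frac{(a+b)(a+2d-b)}{L^2}.$$

Since $a\ge0$ and $0\le d-b\le\lambda d$, the last numerator is at least $d^2-(d-b)^2\ge(1-\lambda^2)d^2$. Thus (LM.2) holds with $1-\lambda^2$ in place of $\beta^2$, and the summation B.3 gives the result. ∎
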